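\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,cite,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb R}
\newcommand{\ones}{\mathds{1}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{Stable sparse factorization of the square all-ones matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how few links between clusters a factorization of the scaled all-ones matrix $J$ can use if it must also be stable. Jiang, Nguyen, Uribe, and Ying gave one factorization with very few such links but large signed weights, and another that is doubly stochastic but has linearly many links. We determine the whole trade-off. For clusters of sizes $n_1\ge\dots\ge n_\tau$, if every product of consecutive factors must have norm at most $\Gamma$, then the least number of inter-cluster links is, up to absolute constants, $\tau+\Gamma^{-3/2}\sum_{k\ge2}\sqrt{n_k}$. For two clusters and $\Gamma=1$ we find the exact minimum, which is attained by a classical form of Grover's search iteration. We also determine the optimal order for doubly stochastic factors. In particular, $n$ agents can be averaged exactly with $O(n)$ messages by symmetric non-expansive mixing matrices, whereas nonnegative ones need $\Omega(n\log n)$.
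\end{abstract}

\section{Introduction}
Let $J:=\frac1n\ones\ones\tran\in\reals^{n\times n}$. We consider factorizations
\begin{equation}\label{eq:factor}
W^{(q)}\cdots W^{(1)}=J,\qquad W^{(t)}\ones=(W^{(t)})\tran\ones=\ones\quad\text{for all } t.
\end{equation}
Each one is a protocol by which $n$ agents, each storing one value, reach their exact average. The agents are divided into $\tau\ge2$ clusters $\cV_1,\dots,\cV_\tau$ of sizes $n_1\ge\dots\ge n_\tau\ge1$, and only communication between clusters is regarded as expensive.

This setting comes from Jiang, Nguyen, Uribe, and Ying \cite{JNUY}. They factor $J$ as
\begin{equation}\label{eq:three}
J=J_0AJ_0,
\end{equation}
where the block diagonal matrix $J_0$ averages within each cluster, under the assumption
\begin{equation}\label{eq:partition}
n_k\ge m_k:=n_{k+1}+\dots+n_\tau\qquad\text{for all } k<\tau.
\end{equation}
Their reduced hierarchically banded (RHB) factor has only one link for each pair of clusters, but it contains the weight $n_1n_2/n$ and so greatly magnifies perturbations. Their doubly stochastic hierarchically banded (DSHB) factor has norm one, but it has at least $n-n_1$ links. This contrast raises our question: \emph{how many links does stability cost?}

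Earlier work on exact averaging falls into two groups. The first uses nonnegative weights, for which stability is automatic. It includes constructions of logarithmic length \cite{Takezawa,Nguyen} and bounds on the number of pairwise exchanges, among them lower bounds of order $n\log n$ \cite{Ko,Shi}. The second group allows signed weights \cite{XiaoBoyd,Hendrickx}, and the resulting sequences can be numerically unstable; see the experiments in \cite{Fainman}. Besides \cite{JNUY}, the closest work is that of Narayanan \cite{Narayanan}. For two clusters joined by a sparse cut, he showed that convex updates are slow and that an update with a very large weight removes the bottleneck. Square-root acceleration is also known when agents have extra memory \cite{Oreshkin}, which \eqref{eq:factor} does not provide. We know of no earlier result on the number of links needed under a norm constraint.

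Several of our tools come from quantum search. The basic rotation is Grover's \cite{Grover}, tuned to be exact in the spirit of \cite{BHMT}; a classical version with coupled oscillators appears in \cite{GroverSengupta}. Our lower bounds for signed weights adapt the hybrid argument of \cite{BBBV} and the sharp arguments of \cite{Zalka,Dohotaru}. Recursive use of the rotation is the idea behind spatial search \cite{AA}.

\paragraph{Contributions}
Let $L(\Gamma)$ be the least total number of inter-cluster links in \eqref{eq:factor} when every product of consecutive factors has norm at most $\Gamma\ge1$. Our main result (Theorem~\ref{thm:main}) is that
\begin{equation}\label{eq:main}
L(\Gamma)=\Theta\Big(\tau+\Gamma^{-3/2}\sum_{k=2}^\tau\sqrt{n_k}\Big)
\end{equation}
for every partition, with or without \eqref{eq:partition}. Under \eqref{eq:partition}, this improves both factorizations above at the expense of additional rounds. The stability of DSHB is available with the square root of its number of links, and the sparsity of RHB is available with the cube root of its norm, both up to constants. For $\Gamma=1$, we obtain the exact optimum for two clusters (Theorem~\ref{thm:two}) and, when $n_1\ge n/2$, the optimal order for any budget of at least two rounds (Theorem~\ref{thm:dominant}). For doubly stochastic factors, we show that the optimum is $\Theta\big((n-n_1)\ln(en)/\ln(en_1)\big)$ (Theorem~\ref{thm:ds}).

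\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$. The vector $e_i$ is the $i$th coordinate vector, and $\ones_\cS$ is the indicator of a set $\cS$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. All constants hidden in $O$, $\Omega$, and $\Theta$ are absolute. We put $R_0:=2J_0-I$ and use the numbers $m_k$ of \eqref{eq:partition} for every partition, so that $m_1=n-n_1$.

\paragraph{Outline}
Section~\ref{sec:model} gives the definitions and the lower bound. Sections~\ref{sec:nonexp} and~\ref{sec:amp} develop two constructions, and Section~\ref{sec:rec} combines them to prove \eqref{eq:main}. Section~\ref{sec:ds} treats nonnegative factors. Section~\ref{sec:app} interprets the results for decentralized averaging, and Section~\ref{sec:conclusion} lists open questions.

\section{Stable factorizations}\label{sec:model}

\begin{definition}[Cost and amplification]
A \emph{factorization} of a matrix $M$ is a sequence of real matrices $W^{(1)},\dots,W^{(q)}$, with all row and column sums equal to one, such that $W^{(q)}\cdots W^{(1)}=M$.
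\begin{itemize}
\item A \emph{link} of a factor $W$ is a pair $\{i,j\}$ of agents in different clusters with $W_{ij}\ne0$ or $W_{ji}\ne0$. A factor with at least one link is a \emph{round}.
\item The \emph{cost} is the number of links, summed over all factors.
\item The \emph{amplification} is $\max_{s\le t}\|W^{(t)}\cdots W^{(s)}\|$. The factorization is \emph{non-expansive} if its amplification is one, that is, if every factor has norm one.
\end{itemize}
\end{definition}

Define $\beta_k:=n_k(n-n_k)/n$. Since $n_k\le n_1$,
\begin{equation}\label{eq:beta}
\sum_{k=1}^\tau\beta_k\ge m_1,\qquad
\sum_{k=1}^\tau\sqrt{\beta_k}\ge\sum_{k=1}^\tau\sqrt{n_k}\Big(1-\frac{n_k}n\Big)\ge\sum_{k=2}^\tau\sqrt{n_k}.
\end{equation}
In \eqref{eq:three}, the entries in block $(j,k)$ of $A$ must sum to $n_jn_k/n$. Hence a single round $A$ of norm at most $\Gamma$ has at least $m_1/(2\Gamma)$ links. With several rounds, the correct bound is the following.

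\begin{theorem}\label{thm:lower}
If a factorization of $J$ has cost $L$, at most $r$ rounds, and amplification at most $\Gamma$, then
\[
L\ge\tau-1,\qquad L\ge\frac1{2\Gamma^{3/2}}\sum_{k=2}^\tau\sqrt{n_k},\qquad L\ge\frac{m_1}{2r\Gamma^3}.
\]
\end{theorem}
\begin{proof}
The links must connect the clusters, which gives the first bound. Fix $k$, and put $u=\ones_{\cV_k}$ and $D_t=W^{(t)}-I$. Let $\ell_t$ count the links of $W^{(t)}$ with an endpoint in $\cV_k$, and let $L_k=\sum_t\ell_t$.

In $(D_tu)_i=\sum_jW^{(t)}_{ij}(u_j-u_i)$, only these links contribute, and each contributes to at most two rows. Every row of $W^{(t)}$ has norm at most $\Gamma$. The Cauchy--Schwarz inequality, applied to the rows and then to the columns, gives the first two of the bounds
\[
\|D_tu\|\le\Gamma\sqrt{2\ell_t},\qquad \|D_t\tran u\|\le\Gamma\sqrt{2\ell_t},\qquad |u\tran D_tu|\le\Gamma\ell_t.
\]
The third holds because $-u\tran D_tu$ is a sum of at most $\ell_t$ entries of $W^{(t)}$. Telescoping twice yields
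\[
J-I=\sum_tD_t+\sum_{s<t}D_t\,W^{(t-1)}\cdots W^{(s+1)}D_s .
\]
Since $u\tran(J-I)u=-\beta_k$, we obtain
\[
\beta_k\le\Gamma\sum_t\ell_t+2\Gamma^3\sum_{s<t}\sqrt{\ell_s\ell_t}
\le\Gamma^3\Big(\sum_t\sqrt{\ell_t}\Big)^2\le\Gamma^3\min\{L_k^2,\ rL_k\}.
\]
Now use $\sum_kL_k=2L$ and \eqref{eq:beta}.
\end{proof}

Our constructions use the \emph{elementary matrices}
\[
E(v,\lambda):=I-\lambda vv\tran,\qquad \|v\|=1,\quad\lambda\in[0,2].
\]
They are symmetric and non-expansive, and $E(v,2)$ is a reflection. We call $v$ the \emph{direction}. Two standard facts are needed.
\begin{itemize}
\item[(E1)] If $x\ne y$ and $\|y\|\le\|x\|$, then an elementary matrix with direction parallel to $x-y$ maps $x$ to $y$. It is a reflection if $\|y\|=\|x\|$. Indeed, take $\lambda=2\|x-y\|^2/(\|x-y\|^2+\|x\|^2-\|y\|^2)$.
\item[(E2)] An orthogonal matrix $U$ is a product of at most $\rank(U-I)$ reflections whose directions are orthogonal to all fixed vectors of $U$. This is the Cartan--Dieudonn\'e theorem on $\ker(U-I)^\perp$.
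\end{itemize}
The next lemma is Grover's rotation in our notation.

\begin{lemma}\label{lem:rot}
Let $v,w$ be unit vectors with $J_0w=(\sin\theta)v$, where $\theta\in(0,\pi/2]$, and let $r\ge1$ be an integer. For every $\lambda\in[0,1-\cos2r\theta]$, there is $\kappa\in[0,2]$ such that
\[
J_0\big(R_0E(w,\kappa)\big)^rJ_0=J_0-\lambda vv\tran .
\]
\end{lemma}
\begin{proof}
If $J_0x=x$ and $x\perp v$, then $x\perp w$, so all the factors fix $x$. The span of $v$ and $w$ is invariant under $R_0$ and $E(w,\kappa)$, and $J_0$ maps it to the span of $v$. Thus the product equals $J_0-\lambda(\kappa)vv\tran$, where $\lambda(\kappa)=1-v\tran(R_0E(w,\kappa))^rv$ is continuous and $\lambda(0)=0$.

If $\theta<\pi/2$, then $R_0$ and $E(w,2)$ act on this plane as reflections in two lines at angle $\theta$. Their product is a rotation by $2\theta$, so $\lambda(2)=1-\cos2r\theta$. This formula also holds for $\theta=\pi/2$, when $w=v$. The intermediate value theorem completes the proof.
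\end{proof}

\section{Non-expansive factorization}\label{sec:nonexp}

\subsection{A two-block example}\label{sec:two}
Let $\tau=2$, and put
\[
\beta:=\frac{n_1n_2}n,\qquad u:=\sqrt\beta\,\Big(\frac{\ones_{\cV_1}}{n_1}-\frac{\ones_{\cV_2}}{n_2}\Big),\qquad
\theta_\ell:=\arcsin\sqrt{\frac{\ell}{2\beta}}\quad(0\le\ell\le2\beta).
\]
Then $\|u\|=1$, $J=J_0-uu\tran$, and $n_2\le2\beta$. Choose $\ell\in[n_2]$ disjoint pairs $(a_i,b_i)\in\cV_1\times\cV_2$, and define
\[
T_\kappa:=I-\frac\kappa2\sum_{i=1}^\ell(e_{a_i}-e_{b_i})(e_{a_i}-e_{b_i})\tran,\qquad
w:=\frac1{\sqrt{2\ell}}\sum_{i=1}^\ell(e_{a_i}-e_{b_i}).
\]
For $\kappa\in[0,2]$, the matrix $T_\kappa$ is symmetric and doubly stochastic, and each agent has at most one peer in it. It agrees with $E(w,\kappa)$ on the invariant subspace spanned by $\ones,u,w$. Moreover, $J_0w=(\sin\theta_\ell)u$. For $r=\lceil\pi/(4\theta_\ell)\rceil$ we have $2r\theta_\ell\in[\pi/2,3\pi/2]$. So Lemma~\ref{lem:rot}, with $\lambda=1$, gives a value of $\kappa$ for which
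\begin{equation}\label{eq:two}
J=J_0(R_0T_\kappa)^rJ_0 .
\end{equation}
All negative weights in \eqref{eq:two} lie inside the clusters. This factorization is exactly optimal.

\begin{theorem}\label{thm:two}
Let $\tau=2$ and $\ell\in[n_2]$. A non-expansive factorization of $J$ with at most $r$ rounds and at most $\ell$ links per round exists if and only if $r\theta_\ell\ge\pi/4$. Moreover,
\[
L(1)=\left\lceil\frac{\pi}{4\arcsin\sqrt{n/(2n_1n_2)}}\right\rceil .
\]
\end{theorem}
\begin{proof}
The upper bounds follow from \eqref{eq:two}. For $\|x\|\le1$, put $\phi(x)=\arccos(u\tran x)$. If $\|x\|,\|y\|\le1$, then splitting both vectors along $u$ and $u^\perp$ gives $y\tran x\ge\cos(\phi(x)+\phi(y))$. For a non-expansive factor $W$, take $y=W\tran u$ to get
\[
\phi(Wx)\le\phi(x)+\arccos(u\tran Wu).
\]
If $W$ has $j\le2\beta$ links, then
\[
u\tran Wu=1-\frac1\beta\sum_{a\in\cV_1,\,b\in\cV_2}W_{ab}\ge1-\frac j\beta=\cos2\theta_j .
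\]
Let $W^{(t)}$ have $\ell_t$ links. Since $\phi(u)=0$ and $\phi(Ju)=\pi/2$, it follows that $\sum_t\theta_{\ell_t}\ge\pi/4$ whenever all $\ell_t\le2\beta$. This proves the first claim.

Now suppose that $\theta_1\sum_t\ell_t<\pi/4$. If $\ell_t\ge2$, concavity of the sine gives
\[
\sin(\ell_t\theta_1)\ge\tfrac{2\sqrt2}\pi\,\ell_t\theta_1\ge\sqrt{\ell_t}\,\sin\theta_1=\sqrt{\ell_t/(2\beta)}.
\]
Hence $\ell_t\le2\beta$ and $\theta_{\ell_t}\le\ell_t\theta_1$ for every $t$. Then $\sum_t\theta_{\ell_t}<\pi/4$, a contradiction.
\end{proof}

\subsection{Partitions with a dominant cluster}
Assume that $n_1\ge m_1$, which is weaker than \eqref{eq:partition}. Choose disjoint sets $\cM_k\subseteq\cV_1$ with $|\cM_k|=n_k$ for $k\ge2$, and let $\cM$ be their union. Let $K$ average over each set $\cM_k\cup\cV_k$ and fix the other agents.

Let $f$ be a zero-sum unit vector supported on $\cV_1$ that is constant on $\cM$ and on $\cV_1\setminus\cM$; it is omitted if $n_1=m_1$. Let $S$ be the symmetric matrix that negates the zero-sum vectors supported on $\cM$, multiplies $f$ by $-(n_1-m_1)/n$, and fixes everything orthogonal to these. It is non-expansive and has no links. We claim that
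\begin{equation}\label{eq:dominant}
J=KSKJ_0 .
\end{equation}

Both sides fix $\ones$, so consider $x\perp\ones$ with constant value $x_k$ on each $\cV_k$. The vector $Kx$ equals $y_k=(x_1+x_k)/2$ on $\cM_k\cup\cV_k$, and $x_1$ elsewhere. Its mean on $\cM$ is $\bar y=-x_1(n_1-m_1)/(2m_1)$, and its sum on $\cV_1$ is $-m_1\bar y$. The matrix $S$ preserves this sum. It also changes the difference between the means on $\cM$ and $\cV_1\setminus\cM$ from $\bar y-x_1=-x_1n/(2m_1)$ to $-\bar y$. The new means are therefore $-\bar y$ and $0$. (If $n_1=m_1$, then simply $\bar y=0$.) Thus $SKx$ equals $-y_k$ on $\cM_k$, $y_k$ on $\cV_k$, and zero elsewhere. Hence $KSKx=0$, which proves \eqref{eq:dominant}.

\begin{theorem}\label{thm:dominant}
If $n_1\ge n/2$, then $L(1)\le2\sum_{k\ge2}\lceil\frac\pi4\sqrt{n_k}\rceil$. In addition, for every integer $r\ge1$, the least cost of a non-expansive factorization of $J$ with at most $2r$ rounds lies between $B_r/6$ and $4B_r$, where
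\[
B_r:=\sum_{k=2}^\tau\Big(\sqrt{n_k}+\frac{n_k}r\Big).
\]
\end{theorem}
\begin{proof}
Factor $K$ by applying \eqref{eq:two} to all pairs $(\cM_k,\cV_k)$ in parallel. With $\ell_k$ links per round, pair $k$ needs at most $\lceil\frac\pi4\sqrt{n_k/\ell_k}\rceil$ rounds. The choice $\ell_k=1$ gives the first claim.

For $\ell_k=\lceil n_k/r^2\rceil$, at most $r$ rounds are needed. Pair $k$ then costs at most $2\sqrt{n_k}$ if $\ell_k=1$, and at most $r\ell_k\le2n_k/r$ otherwise. Since $K$ occurs twice, the total is at most $4B_r$. Conversely, Theorem~\ref{thm:lower} gives $2L\ge\sum_{k\ge2}\sqrt{n_k}$ and $4L\ge m_1/r$.
\end{proof}

\section{Factorization with bounded amplification}\label{sec:amp}
The proof of Theorem~\ref{thm:lower} contains three factors of $\Gamma$: one from $D_s$, one from $D_t$, and one from the product between them. We now show that a factorization can use all three.

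\subsection{A two-block example}\label{sec:cube}
Keep the notation of Section~\ref{sec:two}, and let $n_2\ge2$, so that $\beta\ge1$. For $k=1,2$, choose distinct agents $a_k,a_k'\in\cV_k$, and put $d_k=(e_{a_k}-e_{a_k'})/\sqrt2$ and $y_k=\ones_{\cV_k}/n_k-e_{a_1}$. With $d=d_1+d_2$, define
\[
X=J_0+\beta^{1/3}(d_1y_1\tran-d_2y_2\tran),\qquad Y=J_0-\beta^{1/3}dd\tran .
\]
In $X$, each cluster compares its own mean with the value of the agent $a_1$. That value cancels in $d\tran X=\beta^{-1/6}u\tran$. Since $J_0X=J_0$, we get
\[
YX=J_0-\beta^{1/6}du\tran,\qquad X\tran YX=J_0-uu\tran=J .
\]
The cost is $2+4+2=8$, and the amplification is at most $1+2\beta^{1/3}$. In comparison, the two-block RHB factor has norm $2\beta-1$.

\subsection{Rank-one updates on a few clusters}
To concatenate factorizations without multiplying their amplifications, we need a stronger property. Fix $\Gamma\ge1$ from now on.

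\begin{definition}[Tame factorizations]
A factorization of length $q$ is \emph{tame} if $\|W^{(t)}\cdots W^{(s)}\|$ is at most $\Gamma$ for all $s\le t$, at most $\sqrt\Gamma$ if $s=1$ or $t=q$, and at most $1$ if $s=1$ and $t=q$.
\end{definition}

Non-expansive factorizations are tame. A concatenation of two tame factorizations is also tame, because a product that crosses the junction consists of a final segment of one and an initial segment of the other. Put
\[
g:=\max\big\{1,\lfloor(\Gamma/36)^3\rfloor\big\},\qquad c_k:=1+\sqrt{n_k/\Gamma^3},\qquad
c(\cI):=\sum_{k\in\cI,\ k\ne\min\cI}c_k\quad(\cI\subseteq[\tau]).
\]
The next lemma says that up to $g$ agents of a cluster can be treated as one.

\begin{lemma}\label{lem:gadget}
Let $\cS_1,\dots,\cS_s$, with $s\le5$, be disjoint nonempty sets of at most $g$ agents, each contained in a cluster. Let $P$ average over each $\cS_i$ and fix the other agents. Let $w\perp\ones$ be a unit vector that is constant on each $\cS_i$ and zero elsewhere. For every $\kappa\in[0,2]$, the matrix $E(w,\kappa)P=P-\kappa ww\tran$ has a tame factorization of cost at most $135$.
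\end{lemma}
\begin{proof}
Put $g_i=|\cS_i|$, and let $g_1$ be the largest. If $g_1=1$, the single factor $E(w,\kappa)$ suffices. Otherwise, write $w=\sum_i\xi_i\ones_{\cS_i}/g_i$. Then $\sum_i\xi_i=0$ and $\sum_i\xi_i^2/g_i=1$, so $\sum_i|\xi_i|/\sqrt{g_i}\le\sqrt5$.

Choose $a_i\in\cS_i$. If $g_i\ge2$, choose another agent $a_i'\in\cS_i$ and put $d_i=(e_{a_i}-e_{a_i'})/\sqrt2$. If $g_i=1$, put $d_i=d_1$. Let $d$ be the sum of the distinct vectors $d_i$. Then $Pd_i=0$, $d\tran d_i=1$, and $\|d\|^2\le5$. The zero-sum vectors $y_i=\ones_{\cS_i}/g_i-e_{a_1}$ satisfy $\|y_i\|^2\le2$ and $\|Py_i\|^2\le2/g_i$. Define
\[
X=P+g^{-1/6}\sum_i\xi_id_iy_i\tran,\qquad Y=P-\kappa g^{1/3}dd\tran .
\]
Both matrices have unit row and column sums. From $PX=P$ and $d\tran X=g^{-1/6}w\tran$, we obtain
\[
YX=P-\kappa g^{1/6}dw\tran,\qquad X\tran YX=P-\kappa ww\tran .
\]

We use the sequence $P,X,Y,X\tran,P$. It has at most three rounds, and every link joins two of the at most ten agents $a_i,a_i'$. So the cost is at most $3\binom{10}2=135$. By the triangle inequality,
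\[
\|X\|\le1+\sqrt{10}\,g^{1/3},\quad \|XP\|\le1+\sqrt{10},\quad \|Y\|\le1+10g^{1/3},\quad \|YX\|\le1+2\sqrt5\,g^{1/6}.
\]
These bounds and their transposes show that all initial and final segments have norm at most $6g^{1/6}$, and all other segments at most $11g^{1/3}$. Since $g\ge2$, we have $36g^{1/3}\le\Gamma$. Hence the sequence is tame.
\end{proof}

Larger clusters are handled by the rotation of Lemma~\ref{lem:rot}. It will matter that the largest cluster involved does not contribute to the cost.

\begin{lemma}\label{lem:update}
Let $v\perp\ones$ be a unit vector that is constant on each cluster and is supported on the clusters indexed by $\cI$, where $|\cI|\le4$. For every $\lambda\in[0,2]$, the matrix $J_0-\lambda vv\tran$ has a tame factorization of cost $O(c(\cI))$. If $\Gamma=1$, all its factors are symmetric.
\end{lemma}
\begin{proof}
Let $a=\min\cI$. If $n_a\le g$, apply $J_0$ and then Lemma~\ref{lem:gadget} with the sets $\cV_k$, $k\in\cI$. So assume $n_a>g$, and write $v=\sum_{k\in\cI}\xi_k\ones_{\cV_k}/n_k$. Then $\sum_k\xi_k=0$ and $\sum_k\xi_k^2/n_k=1$. With $\mu=\sum_{k\in\cI\setminus\{a\}}n_k$, it follows that
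\[
\sum_{k\ne a}\xi_k^2\le\mu,\qquad \xi_a^2=\Big(\sum_{k\ne a}\xi_k\Big)^2\le\mu .
\]
Choose sets $\cS_k\subseteq\cV_k$ of size $g_k=\min\{n_k,g\}$ and an agent $b\in\cV_a\setminus\cS_a$. For $t\ge0$, the zero-sum vector
\[
w(t)=\sum_{k\in\cI}\xi_k\frac{\ones_{\cS_k}}{g_k}+t\Big(\frac{\ones_{\cS_a}}g-e_b\Big)
\]
satisfies $J_0w(t)=v$. Also $\|w(0)\|^2=\sum_k\xi_k^2/g_k\le1+2\mu/g$.

Put $r=\lceil\frac\pi2\sqrt{1+2\mu/g}\,\rceil$ and $\theta=\pi/(2r)$. Then $\|w(0)\|\le1/\sin\theta$, so $w:=(\sin\theta)w(t)$ is a unit vector for some $t$. Since $1-\cos2r\theta=2$, Lemma~\ref{lem:rot} provides a value $\kappa$ for the given $\lambda$.

Let $P$ average over each of the sets $\cS_k$ and $\{b\}$, and fix the other agents. It commutes with $R_0$ and $E(w,\kappa)$, and $PJ_0=J_0$. Therefore
\[
J_0-\lambda vv\tran=J_0\big(R_0E(w,\kappa)P\big)^rJ_0 .
\]
Factor each $E(w,\kappa)P$ by Lemma~\ref{lem:gadget}. The result is tame and has cost at most $135r$. As $g\ge\frac12(\Gamma/36)^3$, we have $r=O(1+\sqrt{\mu/\Gamma^3})=O(c(\cI))$. If $\Gamma=1$, then $g=1$, and the only factors are $J_0$, $R_0$, and elementary matrices.
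\end{proof}

\section{Recursive factorization for arbitrary partitions}\label{sec:rec}
It remains to build $J$ from updates on four clusters at a time, without the logarithmic overhead of a hyper-cube.

\subsection{An example with singleton clusters}
Let $n$ be a power of four, and let every cluster be a single agent. Split the agents into quadruples. Let $\bar R$ apply $R_4:=\frac12\ones\ones\tran-I\in\reals^{4\times4}$ to each quadruple. Let $R_\cG$ reflect the first agents of the quadruples about their common mean and fix the other agents. Then
\begin{equation}\label{eq:cube}
2J-I=(R_\cG\bar R)^3 .
\end{equation}
Indeed, on a vector $y\otimes x$ with $x\in\reals^4$, the matrix $R_\cG$ acts as the identity if $y=\ones$. If $y\perp\ones$, it acts on $x$ as $Z:=I-2e_1e_1\tran$, and $(ZR_4)^3=-I$.

The identity \eqref{eq:cube} makes three recursive calls, each on a quarter of the agents, so the total work is linear in $n$. For unequal clusters the identity fails. However, a version of it holds up to an error of bounded rank, and such an error can be corrected at linear cost.

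\subsection{The recursive factorization algorithm}
Let $Q\in\reals^{n\times\tau}$ have columns $\ones_{\cV_k}/\sqrt{n_k}$, and let $p=(\sqrt{n_1},\dots,\sqrt{n_\tau})$. Then $Q\tran Q=I$, $QQ\tran=J_0$, and $Qp=\ones$. A \emph{gate} is an elementary matrix $E(z,\lambda)\in\reals^{\tau\times\tau}$ with $z\perp p$ and $|\supp z|\le4$. Its \emph{price} is $c(\supp z)$, and the price of a product of gates is the sum of their prices. We use that $c_1\ge\dots\ge c_\tau$, and that $\sum_jc(\cI_j)\le c(\cI)$ for disjoint subsets $\cI_j$ of $\cI$.

The first lemma provides the corrections of bounded rank.

\begin{lemma}\label{lem:long}
If the unit vector $z\perp p$ is supported on $\cI$, then $E(z,\lambda)$ is a product of gates of price at most $4c(\cI)$.
\end{lemma}
\begin{proof}
Let $a=\min\cI$ and $b=\max\cI$. Starting from $x=z$, we remove the entries outside $\{a,b\}$ one at a time, keeping $x\perp p$. Put $\sigma=p_ax_a+p_bx_b$. The other terms $p_kx_k$ sum to $-\sigma$. So, unless they all vanish, there is $k\notin\{a,b\}$ with $x_k\ne0$ and $\sigma p_kx_k\le0$. As $p_k\le p_a$,
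\[
(\sigma+p_kx_k)^2\le\sigma^2+p_k^2x_k^2\le(p_a^2+p_b^2)(x_a^2+x_b^2+x_k^2).
\]
Hence the line $p_ay_a+p_by_b=\sigma+p_kx_k$ meets the circle $y_a^2+y_b^2=x_a^2+x_b^2+x_k^2$. Take a point of intersection, set $y_k=0$, and let $y$ agree with $x$ elsewhere. By (E1), a reflection maps $x$ to $y$. It is a gate of price at most $c_k+c_b\le2c_k$.

Let $U$ be the product of these gates. Then $Uz$ is supported on $\{a,b\}$, and $E(z,\lambda)=U\tran E(Uz,\lambda)U$ has price at most $4\sum_{k\in\cI\setminus\{a,b\}}c_k+c_b$.
\end{proof}

The second lemma replaces the relation $(ZR_4)^3=-I$.

\begin{lemma}\label{lem:four}
Let $h\in\reals^4$ be a unit vector with $h_1\ge1/2$. There are orthogonal matrices $U_1,\dots,U_4$ and an elementary matrix $F$, all fixing $h$, such that
\[
U_4ZU_3ZU_2ZU_1=-I,\qquad (I-e_1e_1\tran)FZ\,hh\tran=0 .
\]
\end{lemma}
\begin{proof}
Put $\gamma=h_1$, $\sigma=\sqrt{1-\gamma^2}$, and $\rho=1-1/(2\gamma^2)\in[-1,1]$. Choose orthonormal vectors $f,f'\perp h$, and define the unit vectors
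\[
w_2=\gamma h+\sigma f,\qquad w_1,w_3=\gamma h+\sigma\rho f\pm\sigma\sqrt{1-\rho^2}\,f' .
\]
Let $H_i=E(w_i,2)$ and $\delta=2\gamma\sigma\sqrt{1-\rho^2}$. Since $1-2\gamma^2=-2\gamma^2\rho$,
\[
H_1h=-2\gamma\rho\,w_2-\delta f',\qquad H_3h=-2\gamma\rho\,w_2+\delta f' .
\]
Thus $H_2H_1h=-H_3h$, that is, $H_3H_2H_1h=-h$.

Because $h\tran w_i=h\tran e_1$, (E1) gives a reflection (or the identity) $S_i$ that fixes $h$ and maps $e_1$ to $w_i$. Then $H_i=S_iZS_i$. The first identity holds with
\[
U_1=S_1,\qquad U_2=S_2S_1,\qquad U_3=S_3S_2,\qquad U_4=-H_1H_2H_3S_3,
\]
and these matrices fix $h$.

For the second identity, let $y=\gamma^{-1}(1-2\gamma^2)e_1$. Then $h\tran y=h\tran Zh$, and $\|y\|\le1$ because $\gamma\in[1/2,1]$. By (E1), an elementary matrix $F$ fixes $h$ and maps $Zh$ to $y$.
\end{proof}

For a nonempty set $\cI\subseteq[\tau]$, let $\Pi_\cI$ act on the coordinates in $\cI$ as the orthogonal projection onto the restriction of $p$, and as the identity on the other coordinates. Put $R_\cI=2\Pi_\cI-I$. Algorithm~\ref{algo:rec} writes both matrices as products of gates. In the algorithm and its analysis, all vectors and matrices are restricted to the coordinates in $\cI$.

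\begin{algorithm}[tb]
\caption{Recursive factorization of $R_\cI$ and $\Pi_\cI$ into gates}\label{algo:rec}
\begin{algorithmic}[1]
\State If $|\cI|\le4$, return $R_\cI=\prod_zE(z,2)$ and $\Pi_\cI=\prod_zE(z,1)$, where $z$ runs over an orthonormal basis of $p^\perp$.
\State Split $\cI$, in increasing order, into consecutive quadruples and at most three leftover indices. Let $\cG$ consist of the first index of each quadruple.
\State Apply Lemma~\ref{lem:four} to each quadruple, with $h$ the normalized restriction of $p$. Let $\bar U_i$, $\bar F$, and $\bar P$ be the direct sums of the matrices $U_i$, $F$, and $hh\tran$, with the identity on the leftover indices.
\State Factor $R_\cG$ and $\Pi_\cG$ recursively, and form
\[
M=\bar U_4R_\cG\bar U_3R_\cG\bar U_2R_\cG\bar U_1,\qquad N=\Pi_\cG\bar FR_\cG\bar P .
\]
\State Return $R_\cI=(R_\cI M\tran)M$, where $R_\cI M\tran$ is factored by (E2) and Lemma~\ref{lem:long}.
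\State Return $\Pi_\cI=\big(\prod_zE(z,1)\big)N$, where $z$ runs over an orthonormal basis of $N(p^\perp)$ and each $E(z,1)$ is factored by Lemma~\ref{lem:long}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gates}
Algorithm~\ref{algo:rec} writes each of $R_\cI$ and $\Pi_\cI$ as a product of gates of price at most $160\,c(\cI)$.
\end{theorem}
\begin{proof}
We use induction on $|\cI|$. The base case has price at most $3c(\cI)$. In the recursive case, Lemma~\ref{lem:four} applies because the first entry of each $h$ is its largest.

Write $\cI=\{i_1<i_2<\cdots\}$, so that $\cG=\{i_1,i_5,i_9,\dots\}$. For $j\ge1$ we have $4c_{i_{4j+1}}\le c_{i_{4j-2}}+\dots+c_{i_{4j+1}}$. Summing gives $c(\cG)\le c(\cI)/4$. By induction, $R_\cG$ and $\Pi_\cG$ each have price at most $40c(\cI)$. Each $\bar U_i$, by (E2), and also $\bar P$ need at most three gates per quadruple, so each has price at most $3c(\cI)$. The price of $\bar F$ is at most $c(\cI)$.

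The matrix $R_\cG$ differs by rank one from the matrix that negates the coordinates in $\cG$. Making this replacement three times in $M$ gives, by Lemma~\ref{lem:four}, the matrix that is $-I$ on the quadruples and $I$ on the leftover indices. Hence $\rank(M+I)\le6$. Since $\rank(R_\cI+I)=1$, the orthogonal matrix $R_\cI M\tran$ differs from $I$ by rank at most $7$. It also fixes $p$. So the price of $R_\cI$ is at most
\[
(4\cdot3+3\cdot40+7\cdot4)\,c(\cI)=160\,c(\cI).
\]

Similarly, $\Pi_\cG$ differs by rank one from the matrix that sets the coordinates in $\cG$ to zero. Replacing both $\Pi_\cG$ and $R_\cG$ in $N$ gives a matrix that vanishes on the quadruples. Hence $\rank N\le5$. As a product of gates, $N$ fixes $p$ and maps $p^\perp$ into itself. Therefore the last line of the algorithm does produce $\Pi_\cI$, at price at most $(3+1+2\cdot40+5\cdot4)c(\cI)=104\,c(\cI)$.
\end{proof}

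We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every partition and every $\Gamma\ge1$,
\[
\frac13\sum_{k=2}^\tau\Big(1+\sqrt{\frac{n_k}{\Gamma^3}}\Big)\le L(\Gamma)\le C\sum_{k=2}^\tau\Big(1+\sqrt{\frac{n_k}{\Gamma^3}}\Big).
\]
For $\Gamma=1$, the upper bound is attained with symmetric factors.
\end{theorem}
\begin{proof}
For the lower bound, add the first inequality of Theorem~\ref{thm:lower} to twice the second.

By Theorem~\ref{thm:gates}, $\Pi_{[\tau]}=pp\tran/n$ is a product of gates of price at most $160c([\tau])$. The map $G\mapsto QGQ\tran$ preserves products and sends $\Pi_{[\tau]}$ to $J$. It sends a gate $E(z,\lambda)$ to $J_0-\lambda vv\tran$ with $v=Qz$. By Lemma~\ref{lem:update}, this matrix has a tame factorization whose cost is at most a constant times the price of the gate. Concatenating these gives a tame factorization of $J$ of cost $O(c([\tau]))$.
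\end{proof}

When all clusters are singletons, we have $p=\ones$, all $c_k$ are equal, and every gate has price at least $c_1$. Theorem~\ref{thm:gates} then gives a statement that does not involve clusters.

\begin{corollary}\label{cor:linear}
For every $n\ge2$, each of $J$ and $2J-I$ is a product of at most $160(n-1)$ symmetric matrices of norm one, each of which fixes $\ones$ and differs from $I$ only in a principal submatrix of order at most four.
\end{corollary}

\section{Doubly stochastic factorization}\label{sec:ds}
To measure what signed weights gain, let $L_+$ be the least cost of a factorization of $J$ with nonnegative factors. The lower bound below uses an entropy potential of the kind known from external-memory computation \cite{Floyd,AV}; for pairwise exchanges, compare \cite{Ko}.

The upper bound uses the DSHB factor of \cite[\S4]{JNUY}. For any partition satisfying \eqref{eq:partition}, this is a symmetric doubly stochastic matrix $A$ that satisfies \eqref{eq:three} and has $\sum_{k<\tau}m_k\le n$ nonzero entries above the diagonal.

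\begin{theorem}\label{thm:ds}
For every partition, $L_+\ge m_1/2$ and
\[
\frac{m_1}4\cdot\frac{\ln(en)}{\ln(en_1)}\le L_+=O\Big(m_1\,\frac{\ln(en)}{\ln(en_1)}\Big).
\]
\end{theorem}
\begin{proof}
Consider a nonnegative factorization of cost $L$. Starting from $\ones_{\cV_k}$, all iterates lie in $[0,1]^n$. Thus each link at $\cV_k$ lowers the sum over $\cV_k$ by at most one. This sum must fall by $\beta_k$, so \eqref{eq:beta} gives $2L\ge m_1$.

For a vector $z\ge0$, put $|z|=\sum_jz_j$ and $\cH(z)=\sum_jz_j\ln(|z|/z_j)$. If $z=\sum_iz^{(i)}$ with $z^{(i)}\ge0$, the standard bounds on the entropy of a mixture read
\begin{equation}\label{eq:mix}
0\le \cH(z)-\sum_i\cH(z^{(i)})\le\sum_i|z^{(i)}|\ln\frac{|z|}{|z^{(i)}|}.
\end{equation}
For a doubly stochastic matrix $M$ with rows $M_j$, define $\Phi(M)=\sum_k\cH\big(\sum_{j\in\cV_k}M_j\big)$. Let $W$ be a factor with $\ell$ links, and put $s_k=\sum_{i,j\in\cV_k}W_{ij}M_j$. Then
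\[
\sum_{j\in\cV_k}M_j=s_k+\sum_{i\notin\cV_k,\,j\in\cV_k}W_{ij}M_j,\qquad
\sum_{i\in\cV_k}(WM)_i=s_k+\sum_{i\in\cV_k,\,j\notin\cV_k}W_{ij}M_j .
\]
Apply the lower bound in \eqref{eq:mix} to the first decomposition and the upper bound to the second. We also have
\[
|s_k|\ln\frac{n_k}{|s_k|}\le n_k-|s_k|=\sum_{i\in\cV_k,\,j\notin\cV_k}W_{ij}.
\]
Summing over $k$ gives
\[
\Phi(WM)-\Phi(M)\le\sum_{i,j\text{ in different clusters}}W_{ij}\ln\frac{en_1}{W_{ij}}\le2\ell\ln(en_1),
\]
because $\omega\ln(en_1/\omega)$ increases on $(0,1]$. Consequently,
\[
2L\ln(en_1)\ge\Phi(J)-\Phi(I)=\sum_kn_k\ln\frac n{n_k}\ge m_1\ln\frac n{n_1}.
\]
Adding $2L\ln(en_1)\ge m_1\ln(en_1)$ proves the lower bound.

For the upper bound, let $s=\max\{n_1,2\}$. Any set $\cS$ of at most $s$ agents can be averaged at cost at most $2|\cS|$. A pair is averaged directly, and a larger set is swapped into $\cV_1$, averaged there, and swapped back.

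If $n_1\ge m_1$, apply the DSHB factorization to the two blocks $\cV_1$ and $[n]\setminus\cV_1$. The cost is at most $2m_1+m_1+2m_1$.

Otherwise $n<2m_1$. Apply the DSHB factorization to blocks given by the binary expansion of $n$, chosen without regard to the clusters. Put $b=\lfloor\log_2s\rfloor$. A block of size $2^a$, viewed as a hyper-cube, is averaged in $\lceil a/b\rceil$ stages, each of which averages disjoint subcubes of size at most $2^b$. The total cost is at most $n+4n\lceil(\log_2n)/b\rceil$, which has the stated order.
\end{proof}

For singleton clusters, $L_+=\Theta(n\log n)$, so Corollary~\ref{cor:linear} requires negative entries. Under \eqref{eq:partition}, we have $m_k\le m_{k-1}/2$, so the DSHB factorization costs at most $2m_1$. It is therefore within a factor four of the best doubly stochastic factorization of any length.

\section{Application in decentralized averaging}\label{sec:app}
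Suppose the agents run $x^{(t)}=W^{(t)}x^{(t-1)}+\varepsilon^{(t)}$, where $\varepsilon^{(t)}$ represents noise or a local gradient step. If the amplification is at most $\Gamma$, then
\[
\|x^{(q)}-Jx^{(0)}\|\le\Gamma\sum_{t=1}^q\|\varepsilon^{(t)}\|.
\]
In the absence of perturbations, the distance to the average never exceeds $\Gamma$ times its initial value. Theorem~\ref{thm:main} gives the inter-cluster traffic needed to keep the growth of every perturbation below a prescribed factor.

Table~\ref{tab:compare} compares the factorizations under \eqref{eq:partition}, where $m_1\le2n_2$ and $\sum_{k\ge2}\sqrt{n_k}=\Theta(\sqrt{n_2})$. As an example, take two clusters of $10^4$ agents.
\begin{itemize}
\item The RHB factorization uses one link and has amplification $9999$.
\item The factorization of Section~\ref{sec:cube} uses $8$ links and has amplification below $36$.
\item The factorization \eqref{eq:two} uses one link $79$ times and has amplification one.
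\item Every doubly stochastic factorization uses at least $5000$ links, and DSHB uses $10^4$.
\end{itemize}

\begin{table}[tb]
\centering
\begin{tabular}{lcccc}\toprule
& RHB \cite{JNUY} & DSHB \cite{JNUY} & Theorem~\ref{thm:dominant} & Theorem~\ref{thm:main}\\\midrule
Cost & $\tau(\tau-1)/2$ & $\Theta(n_2)$ & $\Theta(\sqrt{n_2}+n_2/r)$ & $\Theta(\tau+\sqrt{n_2/\Gamma^3})$\\
Amplification & $\ge n_2/2$ & $1$ & $1$ & $\le\Gamma$\\
Rounds & $1$ & $1$ & $\le2r$ & at most the cost\\\bottomrule
\end{tabular}
\caption{Cost, amplification, and inter-cluster rounds for partitions satisfying \eqref{eq:partition}.}
\label{tab:compare}
\end{table}

These savings are paid for with more rounds and more work inside the clusters, which the cost does not count. The lower bounds are also specific to the model \eqref{eq:factor}. With auxiliary variables, the cluster sums could simply be gathered and broadcast along a tree.

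\section{Conclusion}\label{sec:conclusion}
We have determined, up to absolute constants and for every partition, the number of inter-cluster links needed to factor $J$ with a given amplification, and the number needed with nonnegative weights. For two large clusters, nonnegativity forces a cost linear in the smaller size, while non-expansiveness forces only its square root. A bounded number of links suffices once the amplification reaches the cube root.

Two questions remain open. The constant $C$ in Theorem~\ref{thm:main} is large, and we do not know the sharp constant for three or more clusters, even when $\Gamma=1$. We also do not know the optimal cost under a limit on the number of rounds when no cluster is dominant. In particular, it would be interesting to know how far the factorization of Corollary~\ref{cor:linear} can be parallelized.

\end{document}
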